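# A Hessian-Corrected Newton Sampler for Exact Play of Regularized Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to play the KL-regularized Nash equilibrium of a preference game, given only samples from a reference policy and noisy pairwise comparisons. Existing methods either need exact expected payoffs for all actions or have a cost polynomial in the inverse accuracy. We propose HC-NS, a *Hessian-corrected Newton sampler* whose output has exactly the equilibrium law. On any action space and at any regularization strength $1/\beta$, its expected cost is $C\cdot\mathrm{poly}(\beta)$, where $C$ bounds the density of the equilibrium with respect to the reference. We prove that linear dependence on $C$ and polynomial dependence on $\beta$ are both necessary. Without a coverage assumption, the optimal cost is $e^{2\beta+O(\log\beta)}$. The method adapts Hessian-aided estimation from policy optimization to remove the entire error of one Newton step. It also uses a new estimator of Newton directions that is both unbiased and bounded.

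## I. Introduction

Regularized equilibria are a standard target for learning from preferences. Pairwise judgments can be cyclic, in which case no reward function describes them. Nash learning from human feedback [2] therefore seeks the equilibrium of a zero-sum comparison game, with a KL penalty toward a reference policy. This is a logit, or quantal response, equilibrium [3].

When payoffs come from a reward function, the regularized optimum is an explicit exponential tilt of the reference. It can be sampled exactly without being learned, even from noisy rewards [4]. A general equilibrium is only defined implicitly, because the weight of an action depends on its payoff against the equilibrium itself. Rejection sampling then needs opponents from the distribution that it is trying to sample, and the resulting recursion branches too quickly unless the regularization is strong.

Known algorithms avoid this circularity by approximation. Those with linear convergence use exact expected payoffs for every action [5]–[7]. Those based on sampled play or particles have costs polynomial in $1/\epsilon$ for error $\epsilon$ [8], [9]. This leaves the following question.

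> Can a regularized equilibrium be sampled exactly, at every regularization strength, with a number of comparisons that does not depend on the number of actions?

We answer it positively. To our knowledge, even a cost polylogarithmic in $1/\epsilon$ was not known in this model.

Our starting point is the estimator used by Sun, Zhang and Yang [1] for policy optimization. They avoid importance sampling by integrating a Hessian between two policies, using fresh samples from a uniformly random intermediate policy. We apply this idea to the segment from an approximate equilibrium to the *unknown exact one*. Sampling on that segment is again circular. However, the Hessian term is quadratic in the length of the segment, so it needs to be evaluated only with small probability. This makes the recursion terminate.

The contributions are as follows.

- **An exact sampler.** HC-NS returns an equilibrium action at expected cost $C\cdot\mathrm{poly}(\beta)$ (Theorem 2). It also applies to two-player zero-sum games and convex quadratic mean-field problems.
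- **A bounded unbiased Newton estimator.** We invert the linearized equilibrium equation from samples, with no bias and with a deterministic bound on the output (Theorem 1).
- **Lower bounds.** The dependence on $C$ and the worst-case exponent $2\beta$ are optimal. For games that are not monotone, exact sampling can be impossible (Theorem 3).

The degree of our polynomial in $\beta$ is large, and we do not claim that the method is practical.

## II. Related Work

**Hessian-Aided Estimation.** Integrating stochastic Hessians between iterates was used for policy gradients by Shen et al. [12] and for general stochastic optimization by Arjevani et al. [13]. The method of [1] combines it with cubic-regularized Newton steps and lets the step length determine the sampling effort. In these works both endpoints are known and the purpose is variance reduction. Here one endpoint is unknown and the purpose is to remove bias.

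**Regularized Equilibria.** Nash-MD converges at rate $O(1/T)$ in KL divergence [2]. Extragradient and related mirror methods converge linearly with exact payoff vectors [5]–[7]. Recent work treats offline data [10] and online exploration [11], again with approximate guarantees. Kook et al. [9] sample mean-field stationary laws through finite particle systems, under different assumptions and with gradient access.

**Exact Simulation.** Bernoulli factories transform coins of unknown bias [14]–[16]. The closest earlier result is the exponential Bernoulli race of Dughmi et al. [4], which samples a logit response to fixed unknown rewards. Multiparameter factories [17] apply to a fixed finite game, but give no bound independent of its size.

We use several other existing ideas:

- randomized truncation of series [20], [21];
- jackknife extrapolation [22], with well-conditioned nodes similar to those of [23];
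- Barker's acceptance rule [24], and perfect sampling by factories and regeneration [18];
- branching representations of nonlinear equations [25].

**Sample Complexity Analysis.** Table I compares the dependence on the total variation error $\epsilon$.

*Table I. Methods for regularized games.*

| Method | Access | Games | Dependence on $\epsilon$ |
|---|---|---|---|
| Nash-MD [2] | exact payoff vectors | general preferences | $O(\epsilon^{-2})$ iterations |
| Extragradient and mirror methods [5]–[7] | exact payoff vectors | general preferences | $O(\log(1/\epsilon))$ iterations |
| Sampled play, as in [8] | samples | general preferences | $\mathrm{poly}(1/\epsilon)$ |
| Bernoulli race [4] | samples | reward-based only | exact |
| **HC-NS** | samples | general preferences | **exact** |

**Notation.**

- For a probability measure $\rho$ and a bounded function $f$, write $\rho(f)=\int f\,d\rho$. The tilted measure $\rho[f]$ has density $e^f/\rho(e^f)$ with respect to $\rho$.
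- $\|\cdot\|$ is the supremum norm, and $\|\rho-\rho'\|_1$ is twice the total variation distance.
- A $p$-coin is a Bernoulli variable with mean $p$, and $\sigma(t)=1/(1+e^{-t})$.
- In statements and proofs, $O(\cdot)$ hides only absolute constants.

## III. Preference Game Framework

Let $\mathcal X$ be a standard Borel space of actions, $\mu$ a reference policy, and $A:\mathcal X^2\to[-1,1]$ a measurable payoff. Write $A\rho(x)=\int A(x,y)\rho(dy)$. Fix $\beta\ge1$; smaller values reduce to $\beta=1$ by scaling $A$. An *equilibrium* is a probability measure satisfying

$$\pi=\mu[\beta A\pi].\tag{1}$$

We treat two classes of games together.

**(a) Preference games.** Here $A(x,y)=-A(y,x)$, and a query at $(x,y)$ returns an independent sign with mean $A(x,y)$. Thus $x$ wins with probability $(1+A(x,y))/2$. Equation (1) says that $(\pi,\pi)$ is the saddle point of

$$\rho(A\rho')-\beta^{-1}\mathrm{KL}(\rho\|\mu)+\beta^{-1}\mathrm{KL}(\rho'\|\mu).$$

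**(b) Monotone games with exact payoffs.** A query returns $A(x,y)$, and

$$\iint A\,d\xi\,d\xi\le0\quad\text{for every finite signed measure }\xi\text{ of total mass zero.}\tag{2}$$

Preference games satisfy (2) with equality. In both classes the equilibrium exists and is unique (Lemma 2). We write $w=e^{\beta A\pi}/\mu(e^{\beta A\pi})$ for its density.

An algorithm may *draw* independent actions from $\mu$. It may query pairs of drawn actions, and it outputs a drawn action. Its *cost* is the number of draws plus the number of queries.

**Definition 1 (Bounded estimator).** An *$M$-estimator* of $f$ is a procedure that, on every input $x$, halts almost surely and returns a number in $[-M,M]$ with mean $f(x)$.

Every call uses fresh randomness, and all cost bounds are uniform over inputs. Whether a call is made is decided before that call begins. Hence a procedure that makes $N$ calls in expectation, each of expected cost at most $c$, spends at most $Nc$ on them in expectation.

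## IV. Formulation of Our Algorithm

### A. A New Estimator of Newton Directions

Let $\nu$ be a probability measure that we can sample. The derivative of $h\mapsto\beta A\,\nu[h]$ at zero is

$$Lh(x)=\beta\,\mathbb E_{y,y'\sim\nu}\big[A(x,y)(h(y)-h(y'))\big],\tag{3}$$

with $y,y'$ independent. Newton's method requires the inverse of $I-L$. Set

$$\eta=\frac1{1+\beta^2},\qquad \zeta=(1-\eta)^{1/4},\qquad S=(1-\eta)I+\eta L,\qquad Bh=h+\eta\sum_{m\ge0}LS^mh.$$

The terms of this series are small because of cancellation. Estimating each power of $L$ separately would lose that cancellation. We instead evaluate a whole term on an empirical game. That game also satisfies (2), so the term stays small for every sample. Extrapolation in the sample size then removes the bias exactly.

Given an estimator $\hat h$ of $h$, the procedure $\mathrm{Solve}(\hat h,x)$ works as follows.

1. Choose $m\ge0$ with probability $(1-\zeta)\zeta^m$. Put $D=2m+2$ and, for $1\le j\le D$,
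$$k_j=\lceil D^4/j^2\rceil,\qquad \lambda_j=\prod_{i\ne j}\frac{k_j}{k_j-k_i}.\tag{4}$$
2. Set $y_0=x$ and sample $y_1,\dots,y_{D^4}$ independently from $\nu$. Call $\hat h$ once at each $y_i$, obtaining $\hat h_i$.
3. Form a table $\hat A$. In class (a), query $(y_i,y_j)$ once for each $i<j$, and set $\hat A_{ji}=-\hat A_{ij}$ and $\hat A_{ii}=0$. In class (b), set $\hat A_{ij}=A(y_i,y_j)$.
4. Define $\hat L_k,\hat S_k$ on the index set $\{0,\dots,k\}$ like $L,S$, with payoff $\hat A$ and with $\nu$ replaced by the uniform law on $\{1,\dots,k\}$. Put $Y_k=(\hat L_k\hat S_k^m\hat h)(0)$.
5. Return
$$\hat h_0+\frac{\eta}{(1-\zeta)\zeta^m}\sum_{j=1}^D\lambda_jY_{k_j}.$$

**Theorem 1.** *Let $\Lambda=400\beta^3$ and $N=2^{21}\beta^8$. On bounded measurable functions, $B$ is well defined, $\|Bh\|\le\Lambda\|h\|$, and $B(I-L)=I$.*

*If $\hat h$ is an $M$-estimator of $h$, then $\mathrm{Solve}(\hat h,\cdot)$ is a $\Lambda M$-estimator of $Bh$. In expectation it uses at most $N$ samples from $\nu$, at most $N$ calls to $\hat h$, and $O(\beta^{16})$ further queries.*

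*Proof.* See Appendix B. ∎

### B. Newton's Method from an Anchor Policy

We next need a policy $\nu$ close to $\pi$. We must be able both to sample it exactly and to estimate its log-density, up to a constant, without bias.

The construction starts from a standard *pilot*: regularized mirror descent [6] with sampled opponents [8], run on a list $x_1,\dots,x_n$. Set $\theta_1=0\in\mathbb R^n$ and write $p_t=\mathrm{softmax}(\theta_t)$. For $t=1,\dots,T$, choose $J_t\sim p_t$ and query $(x_i,x_{J_t})$ for every $i$. With $a_t\in[-1,1]^n$ the vector of answers, update

$$\theta_{t+1}=(1-\gamma_t)\theta_t+\gamma_t\beta a_t,\qquad \gamma_t=\frac2{t+1}.$$

The pilot returns $G_i=\log(np_{T+1}(i))\in[-2\beta,2\beta]$.

Let $G(x)$ denote $G_1$ when $x_1=x$ and the other actions are fresh draws. Define

$$g(x)=\mathbb E\,G(x),\qquad \nu=\mu[g],\qquad b(x)=\mathbb E\,\sigma(G(x)-g(x)).$$

The *anchor* $\nu$ depends on the law of the pilot and not on any single run. Its accuracy therefore has no failure probability.

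The procedure $\mathrm{Anchor}$ samples $\nu$ by repeating the following trial until it succeeds.

1. Run the pilot on $n$ fresh draws, and choose $I\sim p_{T+1}$.
2. Flip a $\sigma(g(x_I)-G_I)$-coin and, independently, a $1/(8b(x_I))$-coin.
3. Return $x_I$ if both show heads.

Appendix C implements these coins from further pilot runs.

Now put $c_0=\nu(\beta A\nu-g)$, and define the residual and the exact step by

$$r=\beta A\nu-g-c_0,\qquad v=\beta A\pi-g-c_0.$$

By (1), $\pi=\nu[v]$. The Newton approximation of $v$ is $Br$. For independent $y,y'\sim\nu$, with $\hat A(\cdot,\cdot)$ denoting a fresh query,

$$\hat r(x)=\beta\hat A(x,y)-G(x)-\beta\hat A(y',y)+G(y')\tag{5}$$

is a $6\beta$-estimator of $r$.

### C. Exactness with Hessian Correction

Join the anchor to the equilibrium by the path $\nu_\alpha=\nu[\alpha v]$, $0\le\alpha\le1$. Taylor's formula for $\alpha\mapsto\beta A\nu_\alpha(x)$ gives $v-r=Lv+H$, where

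$$H(x)=\beta\int_0^1(1-\alpha)\,\mathbb E_{y\sim\nu_\alpha}\Big[\big(A(x,y)-A\nu_\alpha(x)\big)\big(v(y)-\nu_\alpha(v)\big)^2\Big]d\alpha.$$

Applying $B$ yields the exact identity

$$v=Br+BH.\tag{6}$$

As in [1], we estimate the integral at a uniformly random $\alpha$, with samples from $\nu_\alpha$ itself. Suppose that $\hat v$ is an $R$-estimator of $v$. For independent $y_0,\dots,y_3\sim\nu_\alpha$, form

$$\beta(1-\alpha)\big(\hat A(x,y_0)-\hat A(x,y_1)\big)\big(\hat v(y_0)-\hat v(y_2)\big)\big(\hat v(y_0)-\hat v(y_3)\big),\tag{7}$$

using four separate calls to $\hat v$. Given $\alpha$ and $y_0$, the three differences are independent. Thus (7) is an $8\beta R^2$-estimator of $H$.

This range is quadratic in $R$. We can therefore evaluate $BH$ only with a probability $\omega$ proportional to $R$, divide the result by $\omega$, and still keep the total within $[-R,R]$.

### D. Algorithm

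Algorithm 1 combines these parts. $\mathrm{Step}$ estimates $v$ through (6), and $\mathrm{Tilt}(\alpha)$ uses it to sample $\nu_\alpha$.

> **Algorithm 1: HC-NS**
>
> **Input:** pilot sizes $n,T$, branching probability $\omega$, range $R$.
>
> **Output:** $\mathrm{Tilt}(1)$.
>
> **Tilt**$(\alpha)$
> 1. Obtain $y$ from $\mathrm{Anchor}$, and choose $P\sim\mathrm{Poisson}(2)$.
> 2. Flip $P$ coins, each of bias $(1+\alpha\,\mathrm{Step}(y))/2$, with a fresh call for each coin.
> 3. Return $y$ if all show heads. Otherwise start again.
>
> **Step**$(x)$
> 1. Obtain $Y$ by applying the range reduction of Lemma 3(iii), with $\tau=R/4$, to $\mathrm{Solve}(\hat r,x)$.
> 2. With probability $1-\omega$, return $Y$.
> 3. Otherwise return $Y+\omega^{-1}\mathrm{Solve}(\mathrm{Hess},x)$.
>
> **Hess**$(x)$
> 1. Choose $\alpha\sim U[0,1]$, and obtain $y_0,\dots,y_3$ from four calls to $\mathrm{Tilt}(\alpha)$.
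> 2. Return (7) with $\hat v=\mathrm{Step}$.

## V. Exactness and Complexity Results

**Definition 2 (Exact sampler).** An algorithm is *exact* on a game if it halts almost surely and its output has law $\pi$.

**Assumption 1 (Coverage).** A number $C\in[1,e^{2\beta}]$ is known such that $w\le C$ holds $\mu$-almost everywhere.

The choice $C=e^{2\beta}$ is always valid. After deleting a null set from $\mathcal X$, we may assume that $w\le C$ everywhere.

**Lemma 1.** *Under Assumption 1, let $T\ge3$ and $n=\lceil CT\rceil$. Then*

$$\sup_x\mathbb E|G(x)-\log w(x)|=O\Big(\beta^2\sqrt{\tfrac{\log n}{T}}\Big).$$

*If the left side is at most $1/2$, then $\mathrm{Anchor}$ samples $\nu$ exactly, using $O(\beta^2)$ pilot runs in expectation.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Consider a game in class (a) or (b) that satisfies Assumption 1. With $\Lambda,N$ from Theorem 1 and a sufficiently large absolute constant $c$, choose:*

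- *branching probability $\omega=1/(128N)$;*
- *range $R=\omega/(16\beta\Lambda)$;*
- *pilot sizes $T=\lceil c\beta^{31}\rceil$ and $n=\lceil CT\rceil$.*

*Then HC-NS is exact, and its expected cost is $O(C\beta^{104})$.*

*Proof.* See Appendix D. ∎

The bound involves neither an accuracy parameter nor the size of $\mathcal X$. Independent runs give independent equilibrium actions. The next result shows which parts of the guarantee are necessary.

**Theorem 3.**

*(i) On every game, an exact sampler makes at least $\operatorname{ess\,sup}_\mu w$ draws in expectation.*

*(ii) Let $C\ge2$ be an integer and let $\beta\ge2\log(3C)$. Suppose an algorithm has total variation error at most $1/16$ on all preference games with $w\le C$. On one such game, its expected number of comparisons is at least*

$$\frac{C\beta^2}{64\log^2(3C)}.$$

*(iii) Without (2), exact sampling can be impossible for every $\beta>1$. This holds even with two actions, known payoffs, and freedom to choose among the solutions of (1).*

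**Corollary 1 (Total Sample Complexity).** *The minimax expected cost of exact sampling over all preference games lies between $(e^{2\beta}-1)/(2\beta)$ and $O(\beta^{104}e^{2\beta})$. It is therefore $e^{2\beta+O(\log\beta)}$ as $\beta\to\infty$.*

Both statements are proved in Appendix E.

## VI. Further Examples

**Two-player zero-sum games.** Let $U(a,b)\in[-1,1]$ be a payoff observed through unbiased samples in $[-1,1]$, and let $\mu_1,\mu_2$ be the two reference policies. Apply Theorem 2 to $\mu_1\otimes\mu_2$, with parameter $2\beta$ and payoff

$$A\big((a,b),(a',b')\big)=\tfrac12\big(U(a,b')-U(a',b)\big).$$

A comparison is simulated by sampling one of the two signed terms at random and rounding it randomly to a sign. The solution of (1) is the product of the two logit equilibrium strategies at parameter $\beta$. Both strategies can therefore be sampled exactly.

**Mean-field networks.** Let $\varphi(x,z)$ be a neuron with parameter $x$, and let $(z_l,u_l)_{l\le m}$ be data with $|\varphi(x,z_l)-u_l|\le1$. The kernel

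$$A(x,x')=-\frac1m\sum_l\big(\varphi(x,z_l)-u_l\big)\big(\varphi(x',z_l)-u_l\big)$$

satisfies (2). Equation (1) is then the optimality condition for the convex problem

$$\min_\rho\ \frac1{2m}\sum_l\big(\rho(\varphi(\cdot,z_l))-u_l\big)^2+\beta^{-1}\mathrm{KL}(\rho\|\mu).$$

Thus HC-NS samples a neuron of the optimal infinitely wide network, with no finite-width error.

## VII. Conclusions

A regularized Nash equilibrium can be played exactly from reference samples and noisy comparisons, on any action space and at any positive regularization. The cost is linear in the coverage, which is optimal, and has the optimal worst-case exponent $2\beta$.

Our guarantee concerns expected cost. The optimal polynomial dependence on $\beta$ at fixed coverage remains open: for preference games, our bounds place its degree between $2$ and $104$.

## References

[1] C. Sun, Z. Zhang, S. Yang. A variance-reduced cubic-regularized Newton for policy optimization. arXiv:2507.10120, 2025.

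[2] R. Munos et al. Nash learning from human feedback. ICML, 2024.

[3] R. McKelvey, T. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.*, 1995.

[4] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *J. ACM*, 2021.

[5] S. Cen, Y. Wei, Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. NeurIPS, 2021.

[6] S. Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. ICLR, 2023.

[7] D. Tiapkin et al. Accelerating Nash learning from human feedback via Mirror Prox. Preprint, 2025.

[8] M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.

[9] Y. Kook, M. Zhang, S. Chewi, M. Erdogdu, M. Li. Sampling from the mean-field stationary distribution. COLT, 2024.

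[10] Y. Zhang, C. Chen, N. Jiang. Beyond pessimism: Offline learning in KL-regularized games. arXiv:2604.06738, 2026.

[11] T. Nan, X. Li, C. Kroer, T. Lin. Efficient exploration for iterative Nash preference optimization. arXiv:2606.01382, 2026.

[12] Z. Shen, A. Ribeiro, H. Hassani, H. Qian, C. Mi. Hessian aided policy gradient. ICML, 2019.

[13] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.

[14] M. Keane, G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.

[15] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

[16] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.

[17] R. Paes Leme, J. Schneider. Multiparameter Bernoulli factories. *Ann. Appl. Probab.*, 2023.

[18] A. Lee, A. Doucet, K. Łatuszyński. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. Preprint, 2014.

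[19] T. Stumpf-Fétizon, F. Gonçalves. Scalable Bernoulli factories for Bayesian inference with intractable likelihoods. Preprint, 2025.

[20] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

[21] N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.

[22] J. Jiao, Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory*, 2020.

[23] G. H. Low, V. Kliuchnikov, N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. Preprint, 2019.

[24] A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Aust. J. Phys.*, 1965.

[25] H. McKean. Application of Brownian motion to the equation of Kolmogorov–Petrovskii–Piskunov. *Comm. Pure Appl. Math.*, 1975.

[26] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

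## Appendix A. Useful Lemmas

### 1. Existence of the Equilibrium

**Lemma 2.** *Under (2), equation (1) has exactly one solution.*

*Proof.* The probability densities bounded by $e^{2\beta}$ form a closed, bounded, convex subset of $L^2(\mu)$. The right side of (1) maps this set continuously into itself. Its image is relatively compact because $A$ is a Hilbert–Schmidt kernel. Schauder's theorem gives a solution. Two solutions satisfy

$$\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)=\beta\iint A\,d(\pi-\pi')\,d(\pi-\pi')\le0,$$

so they coincide. ∎

### 2. Coin Constructions

We use Huber's linear factory [16]. Given $K>1$, $s\in(0,1)$, and independent $p$-coins with $Kp\le1-s$, it produces a $Kp$-coin using at most $9.5K/s$ flips in expectation. The following constructions are standard; see [4], [15] and, for the doubling in (ii), [19].

**Lemma 3.**

*(i) Given a sampler for $\rho$ and a $1$-estimator of $f$, one can sample $\rho[f]$ exactly. This takes at most $8$ samples and $15$ estimator calls in expectation.*

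*(ii) Given an $M$-estimator of a number $t$, with $M\ge1$, one can produce a $\sigma(t)$-coin with $O(M^2)$ expected calls.*

*(iii) Given an $M$-estimator of $t$ and a known $\tau>0$ with $|t|\le\tau\le M/2$, one can produce a $2\tau$-estimator of $t$ with $O(M^2/\tau^2)$ expected calls.*

*(iv) Given $b$-coins with $b\ge1/4$, one can produce a $1/(8b)$-coin with $O(1)$ expected flips.*

*Proof.* (i) Propose $y\sim\rho$. One estimator call gives a $(1+f(y))/2$-coin. Flip a $\mathrm{Poisson}(2)$ number of these coins, and accept if all show heads. The acceptance probability is $e^{f(y)-1}\ge e^{-2}$. The accepted point therefore has law $\rho[f]$. The expected numbers of proposals and calls are at most $e^2$ and $2e^2$.

(ii) Let $j=\lceil\log_2M\rceil$. Apply (i) to the uniform law on $\{0,1\}$ with $f(z)=2^{-j}tz$. This gives a $\sigma(2^{-j}t)$-coin. Flipping pairs of $\sigma(u)$-coins until they agree gives a $\sigma(2u)$-coin, with at most four flips in expectation. Apply this doubling $j$ times.

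(iii) One call gives a coin of bias $p=\frac12-\frac{t+2\tau}{6M}$, since this expression stays in $[0,1]$ when $t$ is replaced by any number in $[-M,M]$. We have $2p\le1-\tau/(3M)$. Use the linear factory to double $p$, and complement the result. This gives a coin of bias $(t+2\tau)/(3M)$ with $O(M/\tau)$ calls.

Multiply this bias by $3M/(4\tau)$. The result is $(t+2\tau)/(4\tau)\le3/4$, so $O(M/\tau)$ flips suffice. Return $2\tau$ on heads and $-2\tau$ on tails. The mean is $t$.

(iv) The linear factory gives coins of bias $\frac87(1-b)\le\frac67$ at constant expected cost. Flip $J$ of them, where $\Pr(J=j)=\frac18(\frac78)^j$ for $j\ge0$. All show heads with probability $\frac18\sum_j(1-b)^j=1/(8b)$. ∎

### 3. Stable Extrapolation

**Lemma 4.** *For $D\ge2$, the integers $k_j$ in (4) are distinct and $|\lambda_j|\le6$. Every polynomial $Q$ of degree less than $D$ satisfies $Q(0)=\sum_j\lambda_jQ(1/k_j)$.*

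*Proof.* Put $z_j=D^4/j^2$. Then $z_j\ge D^2$, and the mean value theorem gives $|z_i-z_j|\ge2D$ for $i\ne j$. Hence the $k_j$ are distinct, and the identity is Lagrange interpolation at zero. Before rounding,

$$\prod_{i\ne j}\frac{z_j}{|z_j-z_i|}=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le2.$$

Rounding multiplies each numerator by at most $1+D^{-2}$ and each denominator by at least $1-1/(2D)$. Over $D-1$ factors, the product grows by a factor of at most $2e^{1/4}<3$. ∎

## Appendix B. Proof of Theorem 1

### 1. Decay of the Series

Let $\mathrm{sd}(h)$ be the standard deviation of $h$ under $\nu$. Since $Lh(x)=\beta\,\mathrm{Cov}_\nu(A(x,\cdot),h)$, Cauchy–Schwarz gives

$$\mathrm{sd}(Lh)\le\|Lh\|\le\beta\,\mathrm{sd}(h).$$

Applying (2) to $\xi=(h-\nu(h))\nu$ gives $\mathrm{Cov}_\nu(h,Lh)\le0$. Therefore

$$\mathrm{sd}(Sh)^2\le\big((1-\eta)^2+\eta^2\beta^2\big)\mathrm{sd}(h)^2=(1-\eta)\,\mathrm{sd}(h)^2.$$

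It follows that

$$\|LS^mh\|\le\beta\zeta^{2m}\|h\|.\tag{8}$$

Since $1-\zeta^2\ge\eta/2$, the series for $B$ converges and $\|Bh\|\le(1+2\beta)\|h\|\le\Lambda\|h\|$. The identity $\eta(I-L)=I-S$ makes it telescope:

$$B(I-L)h=h-Lh+\sum_{m\ge0}LS^m(I-S)h=h.$$

The proof of (8) used only $|A|\le1$ and (2). Every realization of $\hat A$ has both properties. Thus, for every sample and every $k$,

$$|Y_k|\le\beta\zeta^{2m}M.\tag{9}$$

### 2. Unbiasedness

Fix $m$. For $1\le j\le m+1$, repeated use of (3) gives

$$(\hat L_k^j\hat h)(0)=\frac{\beta^j}{k^{2j}}\sum_{i_1,i_1',\dots,i_j,i_j'=1}^k\hat A_{0i_1}\Big[\prod_{l=1}^{j-1}\big(\hat A_{i_li_{l+1}}-\hat A_{i_l'i_{l+1}}\big)\Big]\big(\hat h_{i_j}-\hat h_{i_j'}\big).$$

The joint law of the table and the values $\hat h_i$ is invariant under permutations of the positive indices. In class (a), this uses the fact that the law of a sign is determined by its mean. The expectation of a summand therefore depends only on which of its $2j$ indices coincide, and not on $k$.

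A coincidence pattern with $d$ distinct indices has total weight

$$\frac{k(k-1)\cdots(k-d+1)}{k^{2j}}=t^{2j-d}\prod_{l=1}^{d-1}(1-lt),\qquad t=1/k.$$

This is a polynomial of degree at most $2j-1$ in $t$. At $t=0$ it equals one if $d=2j$, and zero otherwise.

When all indices are distinct, the table entries in the summand belong to distinct unordered pairs. Given the sampled actions, these entries and the two values of $\hat h$ are independent and unbiased. By (3), the expected summand is then $\beta^{-j}L^jh(x)$.

Now $LS^m$ is a linear combination of $L,\dots,L^{m+1}$. Hence $\mathbb E[Y_k\mid m]=Q(1/k)$ for a polynomial $Q$ of degree at most $2m+1=D-1$, with $Q(0)=LS^mh(x)$. Lemma 4 gives

$$\mathbb E\Big[\sum_j\lambda_jY_{k_j}\,\Big|\,m\Big]=LS^mh(x).$$

Averaging over $m$ shows that the output has mean $Bh(x)$. The bound below justifies this averaging.

### 3. Range and Cost

We have $1-\zeta\ge\eta/4\ge1/(8\beta^2)$ and $(m+1)\zeta^m\le1/(1-\zeta)$. By (9) and Lemma 4, the output has absolute value at most

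$$M+\frac{12\beta\eta(m+1)\zeta^m}{1-\zeta}M\le\Big(1+\frac{192\beta}{\eta}\Big)M\le\Lambda M.$$

The geometric law satisfies $\mathbb E(m+1)^l\le l!\,(1-\zeta)^{-l}$. Thus $\mathbb E[D^4+1]\le N$, which bounds the numbers of samples and calls. The table needs at most $\mathbb E(D^4+1)^2=O(\beta^{16})$ queries in expectation. ∎

## Appendix C. Proof of Lemma 1

### 1. Accuracy of the Pilot

Fix $x_1=x$ and put $\kappa=\sqrt{(\log n)/T}$. Let $\mathbf A=(A(x_i,x_j))_{i,j\le n}$, and define

$$\theta_i^*=\beta A\pi(x_i),\qquad q=\mathrm{softmax}(\theta^*),\qquad W=\frac1n\sum_jw(x_j),\qquad \mathcal E=\|\mathbf Aq-\theta^*/\beta\|.$$

Then $q_i=w(x_i)/(nW)$ and $\mathcal E\le2$.

**Error from the finite list.** Since $\mu(w)=1$ and $\mu(w^2)\le C$,

$$\mathbb E|W-1|\le C/n+\sqrt{C/n}\le2/\sqrt T.\tag{10}$$

The $i$th coordinate of $\mathbf Aq-\theta^*/\beta$ is $Z_i/W$, where

$$Z_i=\frac1n\sum_jw(x_j)\big(A(x_i,x_j)-A\pi(x_i)\big).$$

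Writing $Z_i/W=Z_i+(1-W)Z_i/W$ gives $\mathcal E\le\max_i|Z_i|+2|W-1|$.

The terms with $j\in\{1,i\}$ contribute at most $4C/n\le4/T$ to $|Z_i|$. Given $x_i$, the other summands are independent and centered, are bounded by $2C$, and have variance at most $C$. For $s\le1$, Bernstein's inequality gives

$$\Pr\big(|Z_i|>s+4/T\big)\le2e^{-Ts^2/4}.$$

Take $s=\sqrt8\,\kappa$ and a union bound over $i$. Using $\mathcal E\le2$ on the exceptional event, or when $s>1$, we obtain

$$\mathbb E\,\mathcal E=O(\kappa).\tag{11}$$

**Error from the iteration.** Condition on the list, and let $K_t=\mathrm{KL}(q\|p_t)$. Since $\|\theta_{t+1}-\theta_t\|\le2\beta\gamma_t$, Hoeffding's lemma gives

$$\mathbb E[K_{t+1}\mid\theta_t]\le K_t+\gamma_t\langle p_t-q,\beta\mathbf Ap_t-\theta_t\rangle+2\beta^2\gamma_t^2.$$

Decompose

$$\beta\mathbf Ap_t-\theta_t=\beta\mathbf A(p_t-q)+(\beta\mathbf Aq-\theta^*)+(\theta^*-\theta_t).$$

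By (2) and Pinsker's inequality, the inner product above is at most

$$\beta\mathcal E\|p_t-q\|_1-\mathrm{KL}(p_t\|q)-K_t\le\tfrac12\beta^2\mathcal E^2-K_t.$$

Starting from $\gamma_1=1$, induction yields $\mathbb EK_t\le\frac12\beta^2\mathcal E^2+8\beta^2/t$ for $t\ge2$. Pinsker's inequality then gives, still conditionally on the list,

$$\mathbb E\|p_t-q\|_1\le\beta\mathcal E+4\beta/\sqrt t.\tag{12}$$

This also holds trivially for $t=1$.

**Error in the log-density.** We have $\theta_{T+1}=\beta\sum_t\ell_ta_t$ with $\ell_t=2t/(T(T+1))$. These weights sum to one and satisfy $\sum_t\ell_t^2\le2/T$ and $\sum_t\ell_t/\sqrt t\le2/\sqrt T$. Write

$$a_t-\theta^*/\beta=(a_t-\mathbf Ap_t)+\mathbf A(p_t-q)+(\mathbf Aq-\theta^*/\beta).$$

The first terms are martingale differences with coordinates bounded by two. By the Azuma–Hoeffding inequality and a union bound, their weighted sum has expected supremum norm $O(\kappa)$. Equations (11) and (12) bound the other two terms. Hence

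$$\mathbb E\|\theta_{T+1}-\theta^*\|=O(\beta^2\kappa).$$

Finally,

$$|G_1-\log w(x)|\le2\|\theta_{T+1}-\theta^*\|+|\log W|.$$

Since $W\ge e^{-2\beta}$, treating $W\ge1/2$ and $W<1/2$ separately gives $|\log W|\le4\beta|W-1|$. Together with (10), this proves the first claim.

### 2. Exact Sampling of the Anchor

Suppose that $\mathbb E|G(x)-\log w(x)|\le\delta\le1/2$ for all $x$. Then $\|g-\log w\|\le\delta$. As $\sigma$ is $\frac14$-Lipschitz,

$$b(x)\ge\tfrac12-\tfrac14\mathbb E|G(x)-g(x)|\ge\tfrac12-\tfrac\delta2\ge\tfrac14.$$

For any known $z\in[-2\beta,2\beta]$, a pilot run gives a $4\beta$-estimator of $g(x)-z$. By Lemma 3(ii), a $\sigma(g(x)-z)$-coin costs $O(\beta^2)$ runs. Choosing $z$ as a fresh value of $G(x)$ and complementing this coin gives a $b(x)$-coin. Lemma 3(iv) then gives a $1/(8b(x))$-coin. One trial of $\mathrm{Anchor}$ therefore costs $O(\beta^2)$ runs.

The pilot treats the positions in its list symmetrically, and $I=i$ has conditional probability $e^{G_i}/n$. So the probability that a trial returns an action in a set $F$ is

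$$\int_F\frac{\mathbb E\big[e^{G(x)}\sigma(g(x)-G(x))\big]}{8b(x)}\,\mu(dx)=\frac18\int_Fe^{g(x)}\mu(dx).$$

Here we used the identity $e^z\sigma(g-z)=e^g\sigma(z-g)$. The returned action thus has law $\mu[g]=\nu$. Each trial succeeds with probability $\mu(e^g)/8\ge e^{-1/2}/8$, which proves the cost bound. ∎

## Appendix D. Proof of Theorem 2

### 1. The Newton Term

Put $\delta=R/(24\beta)$. Then $R=\Theta(\beta^{-12})$ and $\delta=\Theta(\beta^{-13})$. Since $C\le e^{2\beta}$, we have $\log n\le2\beta+\log(2T)$. For $c\ge3$, the error in Lemma 1 is therefore $O\big(\beta^{-13}\sqrt{(\log c)/c}\big)$. Fix $c$ large enough to make it at most $\delta$. Then $\mathrm{Anchor}$ is exact, and one pilot run costs $O(nT)=O(C\beta^{62})$.

Let $u=\log w-g$, so that $\|u\|\le\delta$ and $\pi=\nu[u]$. Pinsker's inequality gives

$$\|\pi-\nu\|_1^2\le\mathrm{KL}(\pi\|\nu)+\mathrm{KL}(\nu\|\pi)=\pi(u)-\nu(u)\le\delta\|\pi-\nu\|_1.$$

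By the definition of $c_0$, we have $v=u-\nu(u)+\beta\,\nu(A\pi-A\nu)$. Hence

$$\|v\|\le2\delta+\beta\delta\le R/8.$$

The definition of $H$ gives $\|H\|\le8\beta\|v\|^2$. By (6) and Theorem 1,

$$\|Br\|\le\|v\|+8\beta\Lambda\|v\|^2\le R/4.$$

By (5) and Theorem 1, $\mathrm{Solve}(\hat r,\cdot)$ is a $6\beta\Lambda$-estimator of $Br$. It uses $O(\beta^8)$ samples from $\nu$, and so $O(\beta^{10})$ pilot runs in total. Its $O(\beta^{16})$ other queries are dominated by the cost of one run.

Lemma 3(iii) therefore applies with $\tau=R/4$. It makes $O((\beta\Lambda/R)^2)=O(\beta^{32})$ calls to this estimator. Thus the first line of $\mathrm{Step}$ is an $(R/2)$-estimator of $Br$, and it costs $O(\beta^{42})$ pilot runs.

### 2. The Hessian Recursion

For the analysis, let $\mathrm{Step}_0(x)$ return the true value $v(x)$ at no cost. Let $\mathrm{Step}_{d+1}$ follow the code of $\mathrm{Step}$, with its recursive calls sent to $\mathrm{Step}_d$. We show by induction that every $\mathrm{Step}_d$ is an $R$-estimator of $v$. This holds for $d=0$.

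Assume it for $d$. Since $R\le1$, $\mathrm{Tilt}(\alpha)$ is the sampler of Lemma 3(i). It returns an exact sample of $\nu_\alpha$, with at most 15 expected calls to $\mathrm{Step}_d$. By (7), $\mathrm{Hess}$ is then an $8\beta R^2$-estimator of $H$, with at most $4\cdot15+4=64$ expected calls.

By Theorem 1, $\mathrm{Solve}(\mathrm{Hess},\cdot)$ is an $8\beta\Lambda R^2$-estimator of $BH$. So $\mathrm{Step}_{d+1}$ has mean $Br+BH=v$, and its absolute value is at most

$$\frac R2+\frac{8\beta\Lambda R^2}{\omega}=R.$$

This completes the induction.

The expected number of calls from $\mathrm{Step}_{d+1}$ to $\mathrm{Step}_d$ is at most

$$\omega\cdot N\cdot64=\tfrac12.\tag{13}$$

Apart from those calls, the correction branch uses $O(N)$ samples from $\nu$ and $O(\beta^{16})$ queries. The non-recursive cost of $\mathrm{Step}_{d+1}$ is therefore at most some $c_*=O(\beta^{42}\cdot C\beta^{62})$, uniformly in $d$. By (13), $\mathrm{Step}_d$ has expected cost at most $2c_*$, and it reaches $\mathrm{Step}_0$ with probability at most $2^{-d}$.

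### 3. Termination and Exactness

Run $\mathrm{Step}$ and all the procedures $\mathrm{Step}_d$ on the same randomness. Let $F_d$ be the event that $\mathrm{Step}_d$ halts without reaching $\mathrm{Step}_0$. On $F_d$, the executions of $\mathrm{Step}$ and $\mathrm{Step}_d$ are identical. These events increase with $d$, and $\Pr(F_d)\ge1-2^{-d}$.

Hence $\mathrm{Step}$ halts almost surely, with output in $[-R,R]$. Its mean is within $2R\,2^{-d}$ of $v(x)$ for every $d$, so it equals $v(x)$. By monotone convergence, its expected cost is at most $2c_*$.

Lemma 3(i) now shows that $\mathrm{Tilt}(1)$ has law $\nu[v]=\pi$. It uses $O(1)$ expected calls to $\mathrm{Anchor}$ and $\mathrm{Step}$, for a total expected cost of $O(C\beta^{104})$. ∎

## Appendix E. Proofs of Theorem 3 and Corollary 1

### 1. Draws

Let $X_1,X_2,\dots$ be the stream of reference draws, and let $\tau$ be the number used. The event $\{\tau\ge j\}$ is independent of $X_j$. The output is one of the draws, so every measurable set $F$ satisfies

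$$\pi(F)\le\sum_j\Pr(\tau\ge j,\ X_j\in F)=\mu(F)\,\mathbb E\tau.$$

This proves (i).

### 2. Comparisons

Let $\mu$ be uniform on $\{1,\dots,C\}$, and put $\Delta=\log(3C)/\beta\le1/2$. Consider the games

$$A_0=0,\qquad A_i(x,y)=\Delta(\mathbf 1_{x=i}-\mathbf 1_{y=i}),\quad 1\le i\le C.$$

All of them satisfy $w\le C$. The equilibrium probability of $i$ is $1/C\le1/2$ under $A_0$, and $3C/(4C-1)>3/4$ under $A_i$. The algorithm's probabilities of outputting $i$ in these two games thus differ by at least $1/8$. By Pinsker's inequality, their binary KL divergence is at least $1/32$.

Let $Q$ be the expected number of comparisons under $A_0$, which we may assume is finite. Some action $i$ takes part in at most $2Q/C$ of them in expectation. Only these comparisons have different laws under $A_0$ and $A_i$, and each has divergence at most $-\frac12\log(1-\Delta^2)\le\Delta^2$.

For a stopped adaptive experiment, the binary divergence of any output event is at most the expected sum of the divergences of the queries made [26, Lemma 1]. Therefore $1/32\le2Q\Delta^2/C$, which is (ii).

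### 3. Games That Are Not Monotone

Take $\mathcal X=\{-1,1\}$, $A(x,y)=xy$, and $\mu_h(x)\propto e^{hx}$ with unknown $h\in[-\beta,\beta]$. Suppose an algorithm halts almost surely and samples some solution of (1) for every $h$. Let $m(h)$ be the mean of its output.

We use the continuity argument of [14]. The probability of halting with a given output within $j$ draws is a polynomial in $\mu_h(1)$. Each output probability is an increasing limit of these polynomials, so it is lower semicontinuous. The two probabilities sum to one, and hence $m$ is continuous.

Equation (1) reads $m=\tanh(h+\beta m)$. Equivalently, $h=\psi(m(h))$ with $\psi(z)=\operatorname{artanh}z-\beta z$. Thus $m$ is injective. The same equation gives $m(-\beta)<0<m(\beta)$, so $m$ is increasing. Its inverse $\psi$ must then increase near zero. This contradicts $\psi'(0)=1-\beta<0$ and proves (iii). ∎

### 4. Proof of Corollary 1

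The upper bound is Theorem 2 with $C=e^{2\beta}$.

For the lower bound, take $\mathcal X=[0,1]$, $A(x,y)=\operatorname{sign}(x-y)$, and $\mu(dx)\propto e^{-2\beta x}dx$. The uniform law $\pi$ has $A\pi(x)=2x-1$, so it solves (1). Its density with respect to $\mu$ is

$$w(x)=\frac{1-e^{-2\beta}}{2\beta}\,e^{2\beta x},$$

whose essential supremum is $(e^{2\beta}-1)/(2\beta)$. Theorem 3(i) completes the proof. ∎
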